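\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm d}
\newcommand{\mm}{\mathfrak m}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\y}{\mathbf y}
\newcommand{\rr}{\mathbf r}
\newcommand{\bx}{\boldsymbol\xi}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nupop}{\nu_{\mathrm{pop}}}
\allowdisplaybreaks

\title{Near-Optimal Generalization of Mean-field Networks\\ at Zero Temperature}
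\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study KL-regularized empirical risk minimization for a one-hidden layer network in the mean-field regime, when the regularization is weakened until noisy labels are fitted exactly. The activation is the cosine, the prior is Gaussian on the output weights and Student on the hidden weights, and the label noise is Gaussian. We prove that the interpolating network of least KL divergence has excess risk $\mathcal O(n^{-1/2})$, up to logarithms, in every fixed input dimension and for every target of finite KL divergence. This is the minimax rate, although nothing in the estimator is tuned to the sample size, the noise level or the target. The same rate holds at every inverse temperature of order $\sqrt n$ or larger. We also compute the generalization error over this range, and find that it has a phase transition at an explicit temperature.
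\end{abstract}

\section{Introduction}

Overparameterized neural networks (NNs) often predict well after fitting every training label, including the noisy ones. Explaining this is one of the main purposes of the mean-field theory, in which a wide network is a probability measure $m$ over neurons and training minimizes
\[
 \text{empirical risk of }m+\beta^{-1}\KL(m\|\gamma)
\]
for a prior $\gamma$ and an inverse temperature $\beta$ \cite{MMN,HRSS}. Aminian, Cohen and Szpruch \cite{ACS} bound the weak generalization error of the minimizer by $\mathcal O(\beta/n)$, in this normalization, and obtain a population risk of order $n^{-1/2}$ by choosing $\beta\asymp\sqrt n$. Such bounds apply while the training and test errors are close. They cannot describe the interpolating network, $\beta=\infty$, for which the two errors differ by at least the noise variance. The known results in fixed input dimension are also discouraging: minimum-norm interpolation with standard kernels is inconsistent \cite{RZ,Buchholz,Haas}, and the rate-optimal interpolants of \cite{BRT,Haas} have bandwidths or activations that are retuned for each $n$.

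We show that a fixed mean-field network can interpolate noise and still attain the tuned rate. Once $\beta$ exceeds a critical value of order $\sqrt n$, the noise is absorbed by high-frequency neurons whose total output is almost invisible at test points. The other neurons are as accurate as if $\beta$ had been held at the critical value.

Our results, for the cosine activation and a Gaussian--Student prior, are the following.
\begin{itemize}
\item We determine the KL divergence needed to interpolate a Gaussian noise vector $\bx$. It is an explicit multiple of $|\bx|$, up to an additive error $\mathcal O(\log n)$.
\item For every $\beta\gtrsim\sqrt n$, including $\beta=\infty$, and every input dimension, the excess risk is at most $n^{-1/2}$ times a power of $\log n$ (Theorem~\ref{thm:main}). The generalization error is asymptotically $\sigma^2(1-\beta_c^2/\beta^2)_+$, where $\sigma^2$ is the noise variance and $\beta_c\asymp\sqrt n$ is explicit (Theorem~\ref{thm:gen}).
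\item The interpolating network is minimax optimal over KL balls, up to logarithms (Theorem~\ref{thm:minimax}). Training the hidden layer is essential for this. When that layer is frozen, the same objective gives a kernel interpolant, which is known to be inconsistent for a range of our priors.
\end{itemize}
To our knowledge, this is the first network with a fixed activation and regularizer that is proved to interpolate noisy data at a near-minimax rate in fixed dimension.

\section{Preliminaries}

\paragraph{Notation:} The Euclidean norm and inner product are $|\cdot|$ and $\ip{\cdot}{\cdot}$, and $[w]=(1+|w|^2)^{1/2}$. For a function $f$ of the input, $\|f\|^2=\E[f(X)^2]$ and $\f=(f(X_1),\dots,f(X_n))$. We identify absolutely continuous measures with their densities.

Constants $c,C>0$ may change from line to line. They depend only on the quantities $d,s,\sigma,D,\beta_0$ introduced below and on the law of $X$, and never on $n$ or $\beta$. We assume throughout that $n\ge C$. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-Cn^{-4}$.

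\subsection{Problem formulation}

\begin{assumption}\label{ass:data}
We observe i.i.d.\ pairs $(X_i,Y_i)_{i\le n}$ with law $\nupop$ and empirical measure $\nu_n$. The input has a Lipschitz density on $[0,1]^d$, where $d\ge1$. The label is $Y_i=f^*(X_i)+\xi_i$, where $\xi_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$ and $\sigma>0$. In vector form, $\y=\f^*+\bx$.
\end{assumption}

\paragraph{One-hidden layer NN:} A neuron is a point $\theta=(a,w,b)$ of $\Theta=\R\times\R^d\times(\R/2\pi\mathbb Z)$. A measure $m$ on $\Theta$ has output
\[
 f_m(x)=\int a\cos(w\cdot x+b)\,m(\dd\theta).
\]
Fix $s>0$. Under the prior $\gamma$ the three coordinates are independent, $a\sim\mathcal N(0,1)$, the bias $b$ is uniform, and $w$ has the Student density
\[
 \gamma_w(w)\propto[w]^{-d-s}.
\]
For $s=1$ this is the Cauchy law, which gives the random Fourier features of the Laplace kernel \cite{RR}.

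\begin{assumption}\label{ass:target}
For some $D>0$, the target $f^*$ belongs to $\mathcal K_D=\{f_m:\KL(m\|\gamma)\le D\}$.
\end{assumption}

Both assumptions are in force throughout. The next lemma collects some elementary facts; its proof is in Appendix~\ref{app:prelim}. Put $\delta_X=\min\{1,\min_{i\ne j}|X_i-X_j|\}$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item Every probability measure $m$ satisfies $\int(a^2+\log[w])\,\dd m\le C(1+\KL(m\|\gamma))$.
\item Let $\mu$ be a probability density on $\R^d$, and let $\phi$ be a complex function with $\int|\phi|^2/\mu<\infty$. There is an $m$ with $f_m(x)=\operatorname{Re}\int \phi(w)e^{iw\cdot x}\dd w$ and $\KL(m\|\gamma)=\int|\phi|^2/\mu+\KL(\mu\|\gamma_w)$.
\item For every $v\in\R^n$ there is an $m$ with $\f_m=v$ and $\KL(m\|\gamma)\le|v|^2+C\log(2/\delta_X)$.
\end{enumerate}
\end{lemma}

\begin{remark}[Target examples]
Assumption~\ref{ass:target} holds if $f^*$ agrees on the cube with the Fourier transform of a measure that has a finite logarithmic moment. Indeed, multiplying by a smooth cutoff turns this measure into a bounded function $\phi$ with a finite logarithmic moment, and we can take $\mu\propto|\phi|$ in (ii). This covers Barron's class \cite{Barron}, the Sobolev spaces $H^r$ with $r>d/2$, and all finite cosine networks.
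\end{remark}

\paragraph{Risks and learning algorithm:} The risk is $\mathrm R(m,\nu)=\int(y-f_m(x))^2\nu(\dd x,\dd y)$, so that $\mathrm R(m,\nupop)=\sigma^2+\|f_m-f^*\|^2$. The training map is
\begin{equation}\label{eq:train}
\begin{aligned}
 \mm^\beta(\nu_n)&=\arg\min_m\big\{\mathrm R(m,\nu_n)+\beta^{-1}\KL(m\|\gamma)\big\},\qquad 0<\beta<\infty,\\
 \mm^\infty(\nu_n)&=\arg\min_m\big\{\KL(m\|\gamma):\ f_m(X_i)=Y_i\text{ for all }i\big\}.
\end{aligned}
\end{equation}
We call $\mm^\infty(\nu_n)$ the \emph{minimum-entropy interpolant}.

\paragraph{Generalization error:} As in \cite{ACS}, the weak and $L_2$ generalization errors (WGE and LGE) are the first and second moments of
\[
 \mathrm{gap}_\beta=\mathrm R(\mm^\beta(\nu_n),\nupop)-\mathrm R(\mm^\beta(\nu_n),\nu_n).
\]

\subsection{Related works}

\paragraph{Generalization in the mean-field regime:} KL-regularized networks have been analysed through the Rademacher complexity of KL balls \cite{CCGZ,TS} and through derivatives of the training map \cite{ACS}; see also \cite{SWLS}. These works concern positive temperature. The assumptions of \cite{ACS} require a light-tailed prior, so their bounds and ours apply to different priors.

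\paragraph{Interpolation in fixed dimension:} Minimum-norm interpolation is inconsistent for Laplace and Sobolev kernels \cite{RZ,Buchholz}, for Sobolev norms \cite{KSNM}, and for univariate ReLU networks \cite{JVS}. The closest positive result is due to Haas, Holzm\"uller, von Luxburg and Steinwart \cite{Haas}. They obtain near-optimal rates by adding a spike to the kernel, which corresponds to adding a ripple to the activation. Its width and height are chosen as functions of $n$, and the height plays the role of a ridge parameter. They leave feature-learning limits for future work. Appendix~\ref{app:related} discusses further literature.

\section{The entropy cost of fitting noise}\label{sec:cost}

This section gives matching bounds on the KL divergence of a network that fits the noise. They involve the constant
\[
 \kappa=\sqrt{2(1+s/d)},
\]
which has a simple heuristic explanation. Among frequencies with $\log|w|\approx L$, the best feature has inner product about $\sqrt{dL}$ with $\bx/|\bx|$. A fraction $p$ of such neurons, with output weight $a$, fits the noise when $pa\sqrt{dL}=|\bx|$. Its cost is $p(a^2/2+(d+s)L)$, whose minimum under this constraint is $\kappa|\bx|$ for every $p$. Thus the noise does not compete with the signal for neurons. The proofs for this section are in Appendix~\ref{app:cost}.

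\subsection{Upper bound via Riesz products}

\begin{proposition}\label{prop:upper}
W.h.p., for every $p\in[0,1]$ there is a probability measure $\tilde m$ with
\[
 \f_{\tilde m}=2(\f^*+p\bx),\qquad \KL(\tilde m\|\gamma)\le2p\kappa|\bx|+C\log n.
\]
\end{proposition}

For $p=1$, the mixture $(\tilde m+\gamma)/2$ interpolates the data at cost at most $\kappa|\bx|+C\log n$. The doubled output will be used to bound a partition function.

\subsection{Lower bound via duality}

For $v\in\R^n$, define
\[
 h_v(w,b)=\sum_{i=1}^nv_i\cos(w\cdot X_i+b),\qquad\text{so that}\qquad\ip{v}{\f_m}=\int a\,h_v\,\dd m .
\]
We also set $L(w)=\min\{\log[w],n\}$ and
\[
 \Delta_u=(a-\kappa h_u)^2+|h_u^2-dL|,\qquad F_v=\tfrac1{100}\min\{h_v^2,\ L/\log n\}.
\]
The function $\Delta_u$ measures how far a neuron is from being an efficient way to fit the direction $u$. The function $F_v$ measures its correlation with a second direction $v$.

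\begin{proposition}\label{prop:lower}
W.h.p.\ the inputs are \emph{regular}, meaning that $\delta_X\ge n^{-14}$ and the following holds. For every $v$ with $|v|\le1$ there is a subset $\cT_v$ of the unit sphere of $\R^n$, not depending on $\bx$, with uniform probability at least $1-Cn^{-4}$. Every $u\in\cT_v$ satisfies $|\ip{u}{\f^*}|\le C\log n$ and, for all $m$ of finite KL divergence,
\begin{equation}\label{eq:cert}
 \KL(m\|\gamma)\ \ge\ \kappa\ip{u}{\f_m}+c\int(\Delta_u+F_v)\,\dd m-C\log n .
\end{equation}
\end{proposition}

The direction $\hat u=\bx/|\bx|$ is uniform and independent of the inputs. The two propositions therefore give, w.h.p.,
\[
 \big|\KL(\mm^\infty(\nu_n)\|\gamma)-\kappa|\bx|\big|\le C\log n .
\]

\section{KL-regularized risk minimization at low temperature}\label{sec:KL}

Fix $\beta_0>0$ and a deterministic $\beta\in[\beta_0\sqrt n,\infty]$. With $t=\beta/n$, problem \eqref{eq:train} is the minimization of
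\[
 \mathcal V(m)=t|\y-\f_m|^2+\KL(m\|\gamma).
\]
When $t=\infty$ we use the conventions $1/t=0$ and $t\cdot0=0$. We first describe the minimizer. All proofs for this section are in Appendix~\ref{app:KL}.

\begin{lemma}\label{lem:gibbs}
Let $\Psi(\alpha)=\log\int e^{ah_\alpha}\dd\gamma$ for $\alpha\in\R^n$. For distinct inputs and any label vector $\y$, the functional $\mathcal V$ has a unique minimizer $m^{\y}=e^{ah_\alpha-\Psi(\alpha)}\gamma$. Moreover,
\[
 \y-\f_{m^{\y}}=\frac{\alpha}{2t},\qquad
 \min\mathcal V=\ip{\alpha}{\y}-\frac{|\alpha|^2}{4t}-\Psi(\alpha),\qquad
 |\alpha|\le4|\y|+C\sqrt{\log(2/\delta_X)} .
\]
\end{lemma}

From now on, $\mm=\mm^\beta(\nu_n)$ and $\alpha$ refer to the observed labels, and $\rr=\y-\f_{\mm}$ is the residual. Put $\rho=\min\{|\bx|,\kappa/(2t)\}$. The bounds of Section~\ref{sec:cost} force near equality in \eqref{eq:cert}.

\begin{proposition}\label{prop:tight}
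W.h.p.\ we have $\hat u\in\cT_0$, $\KL(\mm\|\gamma)\le C\sqrt n$ and $\Psi(\alpha)\le C\log n$. On the same event, simultaneously for all $|v|\le1$ and $u\in\cT_v$,
\begin{equation}\label{eq:tight}
 \frac{|\rr-\rho u|^2}{\sqrt n}+\int(\Delta_u+F_v)\,\dd\mm\le C\big(\log n+|\bx|-\ip{u}{\bx}\big).
\end{equation}
\end{proposition}

Near equality does not prevent the noise from being carried by a few large Fourier modes, which would be visible at test points. The next result rules this out. Partition $\R^d$ into unit cubes $Q$ and put $\Theta_Q=\{\theta:w\in Q\}$. For $A\subset\Theta$, write $f_A$ for the output of the restriction $\mm|_A$. Let $\Lambda=(\log n)^{d+1}$.

\begin{proposition}\label{prop:cell}
W.h.p., for every $Q$ and every Borel set $A\subset\Theta_Q\cap\{|a|\le n\}$ with $\mm(A)\ge n^{-2}$,
\[
 \ip{\bx}{\f_A}\le C\max\{\Lambda,\ \Lambda^{1/2}|\f_A|\}.
\]
\end{proposition}

No price is paid here for the choice of $Q$ among infinitely many cubes. The reason is a stability property of the training map: a cube that is in use remains in use after part of its output is subtracted from the labels.

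We can now state the main result.

\begin{theorem}[Population risk of the Gibbs measure]\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:target}, for every $\beta\in[\beta_0\sqrt n,\infty]$,
\[
 \mathrm R(\mm^\beta(\nu_n),\nupop)-\sigma^2\le C\,\frac{(\log n)^{3(d+2)/2}}{\sqrt n},
\]
both with probability at least $1-Cn^{-4}$ and in expectation. The constant does not depend on $\beta$.
\end{theorem}

The training error does depend on $\beta$. Define the critical inverse temperature
\[
 \beta_c=\frac{\kappa\sqrt n}{2\sigma}=\frac1\sigma\sqrt{\frac{(d+s)\,n}{2d}} .
\]

\begin{theorem}[WGE and LGE of the Gibbs measure]\label{thm:gen}
Under the assumptions of Theorem~\ref{thm:main}, with $\Gamma_\beta=\sigma^2(1-\beta_c^2/\beta^2)_+$,
\[
 \E\big[(\mathrm{gap}_\beta-\Gamma_\beta)^2\big]\le\frac{C\log n}{\sqrt n}.
\]
In particular, the WGE is $\Gamma_\beta$ and the LGE is $\Gamma_\beta^2$, up to errors $\mathcal O(n^{-1/4}\sqrt{\log n})$.
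\end{theorem}

\begin{remark}
The network begins to overfit at $\beta_c$. As $\beta$ grows further, its generalization error rises from $o(1)$ to $\sigma^2$, while the bound on its population risk does not change. The transition occurs at the order of $\beta$ that is selected by tuning in \cite{ACS}.
\end{remark}

\section{Application: Interpolating one-hidden layer NN}\label{sec:app}

We now take $\beta=\infty$, so that the estimator has no tuning parameter. The proof of the following result is in Appendix~\ref{app:app}.

\begin{theorem}[Near-minimax interpolation]\label{thm:minimax}
Let $\hat f_n$ be the output of the minimum-entropy interpolant. Almost surely $\hat f_n(X_i)=Y_i$ for all $i$, and for every $D>0$,
\[
 \sup_{f^*\in\mathcal K_D}\E\|\hat f_n-f^*\|^2\le C\,\frac{(\log n)^{3(d+2)/2}}{\sqrt n}.
\]
If the density of $X$ is bounded away from zero on the cube, then every estimator $\tilde f_n$ satisfies
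\[
 \sup_{f^*\in\mathcal K_D}\E\|\tilde f_n-f^*\|^2\ge\frac{c}{\sqrt{n\log n}} .
\]
\end{theorem}

\begin{remark}[Finite width]
W.h.p.\ $\int a^2\dd\mm\le C\sqrt n$, by Lemma~\ref{lem:basic}(i) and Proposition~\ref{prop:tight}. On this event, the average of $n$ neurons sampled independently from $\mm^\infty(\nu_n)$ has variance at most $C/\sqrt n$ at every input. In expectation over the sampling, this network of width $n$ has training error $\mathcal O(n^{-1/2})$ and the same bound on its excess risk.
\end{remark}

The kernel regime gives a direct comparison. Suppose that in \eqref{eq:train} we keep the law of $(w,b)$ equal to its prior and optimize only the conditional law of $a$. The optimal conditional law is a shifted Gaussian, and the KL divergence is half the mean square of the shift. The estimator is then the minimum-norm interpolant for the Mat\'ern kernel $\frac12\int\cos(w\cdot(x-x'))\gamma_w(\dd w)$, whose native space is $H^{(d+s)/2}$.

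Take $s<d/2$, an input density bounded away from zero, and a nonzero target in $C_c^\infty((0,1)^d)$. By \cite[Theorem 1]{Haas}, which extends \cite{Buchholz}, this kernel interpolant has excess risk at least a positive constant with probability $1-\mathcal O(1/n)$. With the same data, activation, prior and objective, training the hidden layer brings the excess risk down to the minimax rate, up to logarithms.

\section{Conclusions and future works}

A mean-field network with a fixed prior can interpolate noisy labels, in any fixed dimension, and lose only logarithmic factors against the minimax rate. Fitting noise has an entropy cost that is linear in its Euclidean norm, and this cost supplies the regularization that would otherwise have to be tuned.

The proof uses the Gaussian noise, the cosine activation and the polynomial tail of the prior. It would be useful to know how far each can be relaxed. The results also concern exact minimizers. They use very large hidden weights: \eqref{eq:tight} implies $\int\log[w]\,\dd\mm^\infty\ge c\sqrt n$ w.h.p. We make no claim that gradient-based training reaches these minimizers in polynomial time.

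\appendix

\section{Other related works}\label{app:related}

\paragraph{Benign overfitting:} Most positive results concern high-dimensional linear models \cite{BLLT}, recently for general norms \cite{KB,BS}. With $p$ isotropic Gaussian features, minimum $\ell_1$-norm interpolation has error asymptotic to $\sigma^2/\log(p/n)$ \cite{WDY,KP}. This agrees with our bound on the part of the network that fits the noise, since that part selects from about $e^{c\sqrt n}$ frequencies. In our setting the features are dependent functions of a $d$-dimensional input, and their effective number is chosen by the estimator. Among local averaging methods, the Hilbert kernel estimate interpolates and is consistent without tuning \cite{DGK}, and singular kernels with a tuned bandwidth attain optimal rates \cite{BRT}.

\paragraph{Techniques:} Riesz products and moment bounds for characters without short additive relations are classical tools for lacunary series \cite{Katznelson}. The identities for Gibbs measures that we use go back to Csisz\'ar \cite{Csiszar}. The Gaussian shift in the proof of Proposition~\ref{prop:cell} is a finite counterpart of Stein's integration by parts \cite{Stein}. The transition at $\beta_c$ resembles the freezing transition of the random energy model \cite{Derrida}.

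\section{Preliminaries}\label{app:prelim}

\paragraph{Standard inequalities:} We use the following facts from \cite{BLM}, along with the Hoeffding, Efron--Stein, bounded differences, symmetrization and contraction inequalities. Here $z$ is a standard Gaussian vector in $\R^n$.
\begin{itemize}
\item (Donsker--Varadhan) $\int\Phi\,\dd m\le\KL(m\|\gamma)+\log\int e^\Phi\dd\gamma$.
\item (Isoperimetry) If $\PP(z\in S)\ge1/2$, then $\PP(\operatorname{dist}(z,S)>x)\le e^{-x^2/2}$.
\item (Sudakov) A set $S\subset\R^n$ has an $\epsilon$-net of log-cardinality at most $C\epsilon^{-2}(\E\sup_{v\in S}\ip zv)^2$.
\end{itemize}
Gaussian concentration gives, w.h.p.,
\begin{equation}\label{eq:noise}
 \big||\bx|-\sigma\sqrt n\big|+\max_i|\xi_i|\le C\sqrt{\log n}.
\end{equation}

We fix an even, strictly positive Schwartz probability density $\omega$ on $\R^d$ whose transform $\hat\omega(x)=\int e^{iw\cdot x}\omega(w)\dd w$ vanishes for $|x|\ge1$. One is obtained by convolving a Gaussian with the square of a suitable band-limited function. Write $\omega_W(w)=W^{-d}\omega(w/W)$.

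\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For (i), apply Donsker--Varadhan to $\Phi=a^2/4+(s/2)\log[w]$.

For (ii), draw $w\sim\mu$ and $b$ uniformly, and then $a\sim\mathcal N\big(2\operatorname{Re}(\phi(w)e^{-ib})/\mu(w),1\big)$. Both formulas follow by averaging over $b$.

For (iii), use (ii) with $\mu=\omega_{1/\delta_X}$ and $\phi(w)=\mu(w)\sum_jv_je^{-iw\cdot X_j}$. The functions $e^{iw\cdot X_j}$ are orthonormal in $L^2(\mu)$, so $\f_m=v$ and $\int|\phi|^2/\mu=|v|^2$. Since $\mu$ is bounded, $\KL(\mu\|\gamma_w)\le C+C\int\log[w]\,\dd\mu\le C\log(2/\delta_X)$.
\end{proof}

\begin{lemma}\label{lem:phase}
For $|w|\ge1$, the density of $w\cdot X+b$ modulo $2\pi$ with respect to the uniform law lies within $C/|w|$ of $1$.
\end{lemma}
\begin{proof}
Choose $j$ with $|w_j|\ge|w|/\sqrt d$ and fix the other coordinates of $X$. The density of $X$, extended by zero, has variation at most $C$ as a function of $x_j$. Wrapping it around the circle gives a Riemann sum with mesh $2\pi/|w_j|$, which differs from the integral in $x_j$ by at most $C/|w_j|$. Now integrate over the other coordinates.
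\end{proof}

For $K\ge\log n$, let
\[
 \cF_K=\Big\{f_m:\ m\ge0,\ m(\Theta)\le1,\ \int(a^2+L)\,\dd m\le K\Big\}.
\]
These functions are bounded by $\sqrt K$. Averaging two measures after replacing $a$ by $\pm2a$ shows that $\cF_K-\cF_K\subset\cF_{4K}$. By Lemma~\ref{lem:basic}(i), $|f^*|\le C$ and $f^*\in\cF_K$.

\begin{lemma}\label{lem:class}
Let $K\ge\log n$.
\begin{enumerate}[(i)]
\item W.h.p., $\big||\f|^2/n-\|f\|^2\big|\le CK^{3/2}/\sqrt n$ for all $f\in\cF_K$.
\item There is a set $\mathcal N$ in the unit ball of $\R^n$, depending only on the inputs and $K$, with $\log|\mathcal N|\le CK\sqrt n$, such that $|\f|\le\max_{v\in\mathcal N}\ip v\f+2K^{1/2}n^{1/4}$ for all $f\in\cF_K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the inputs, and let $M=\sup_{w,b}|h_z(w,b)|/\sqrt{n(L(w)+\log n)}$ for a standard Gaussian vector $z$. For each integer $1\le k\le n$, the set $\{(w,b):\log[w]\le k\}$ has a $1/n$-net with at most $e^{C(k+\log n)}$ points. The maximum of $|h_z|$ on this net exceeds $x\sqrt{n(k+\log n)}$ with probability at most $2e^{(C-x^2/2)(k+\log n)}$. Rounding to the net changes $h_z$ by at most $C\sum_i|z_i|/n$. Where $L=n$, we use $|h_z|\le\sum_i|z_i|$. Summing over $k$ and integrating in $x$ gives $\E M\le C$.

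By Cauchy--Schwarz, $|\ip z\f|\le\sqrt{2n}\,MK$ on $\cF_K$. Hence
\[
 \E_z\sup_{f\in\cF_K}|\ip z\f|\le CK\sqrt n .
\]
The same bound follows for Rademacher signs. The square function is $2\sqrt K$-Lipschitz on the range of $\cF_K$, so symmetrization and contraction bound the expected supremum in (i) by $CK^{3/2}/\sqrt n$. The bounded differences inequality adds $CK\sqrt{\log n/n}$, which is no larger.

For (ii), apply Sudakov's inequality to $\{\f:f\in\cF_K\}$ with $\epsilon=K^{1/2}n^{1/4}$. Let $\mathcal N$ consist of $0$ and the normalized nonzero points of the net.
\end{proof}

\section{Proofs and details from Section~\ref{sec:cost}}\label{app:cost}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Condition on a noise vector satisfying \eqref{eq:noise}. The inputs remain i.i.d. Put
\[
 \zeta=6\bx,\qquad B=(\kappa|\zeta|)^{1/2},\qquad\eta_i=2\zeta_i/B,\qquad\Sigma=\tfrac14\sum_i\eta_i^2=|\zeta|/\kappa .
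\]
Then $\Sigma\asymp B^2\asymp\sqrt n$ and $\eta_i^2\le C\log n/\sqrt n$, so $\sum_i\eta_i^4\le C\log n$.

\emph{Construction.} Let $\tau=d\log|w|$, let $\mathrm v_d$ be the volume of the unit ball, and define
\[
 \lambda(\dd w,\dd b)=\mathbf 1\{\Sigma/2\le\tau\le2\Sigma\}\,\frac{\dd w}{\mathrm v_d|w|^d}\,\frac{\dd b}{2\pi}.
\]
The image of $\lambda$ under $\tau$ is Lebesgue measure on $[\Sigma/2,2\Sigma]$. With $\vartheta_i=w\cdot X_i+b$ and $N=20\log n$, set
\[
 G=\prod_{i=1}^n(1+\eta_i\cos\vartheta_i),\qquad q=G\,\mathbf 1\{0\le\tau-N-\log G\le1\}.
\]
In particular, $0\le q\le n^{-20}|w|^d$. We estimate $I(\psi)=\int q\psi\,\dd\lambda$ for the $n+2$ functions $\psi\in\{1,\tau,\cos\vartheta_1,\dots,\cos\vartheta_n\}$.

\emph{Means.} On the support of $\lambda$ we have $|w|\ge e^{c\sqrt n}$. By Lemma~\ref{lem:phase}, the joint density of $(\vartheta_i)_i$ with respect to the uniform law is then $1+\mathcal O(e^{-c\sqrt n})$. Let $\E_*$ denote expectation over independent phases with densities $1+\eta_i\cos\vartheta_i$. It follows that
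\[
 \E I(\psi)=\E_*\int_{\Sigma/2}^{2\Sigma}\mathbf 1\{0\le\tau-N-\log G\le1\}\,\psi\,\dd\tau+\mathcal O(e^{-c\sqrt n}).
\]
We have $\E_*\cos\vartheta_i=\eta_i/2$. Expanding $(1+x)\log(1+x)$ to fourth order gives $\E_*\log G=\Sigma+\mathcal O(\log n)$. Also, $\log G$ is a sum of independent terms bounded by $2|\eta_i|$. By Hoeffding's inequality, the unit interval selected by the indicator lies inside $[\Sigma/2,2\Sigma]$, except with probability $2e^{-c\sqrt n}$. Therefore
\[
 \E I(1)=1+\mathcal O(e^{-c\sqrt n}),\qquad\E I(\cos\vartheta_i)=\eta_i/2+\mathcal O(e^{-c\sqrt n}),\qquad\E I(\tau)\le\Sigma+C\log n .
\]

\emph{Variances.} Fix all inputs except $X_j$, and let $G_j$ be $G$ without its $j$th factor. For each $(w,b)$, the integrand $q\psi$ is a periodic function $\Upsilon_{w,b}$ of $\vartheta_j$. The indicator in $q$ selects at most two arcs, and $q$ has a bounded number of monotone pieces. Since $|\psi|\le C\sqrt n$, the total variation of $\Upsilon_{w,b}$ is at most
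\[
 V(w,b)=C\sqrt n\,\min\{G_j,\ n^{-20}|w|^d\}.
\]
Its Fourier coefficients thus satisfy $|\hat\Upsilon_{w,b}(k)|\le V/|k|$ for $k\ne0$. As a function of $x=X_j$,
\[
 I(\psi)=\text{const}+\sum_{k\ne0}\int\hat\Upsilon_{w,b}(k)\,e^{ik(w\cdot x+b)}\,\dd\lambda .
\]
By Plancherel's theorem, the $k$th term has $L^2(\R^d)$ norm at most $C|k|^{-1-d/2}(\int V^2|w|^{-d}\dd\lambda)^{1/2}$. These bounds are summable in $k$, and $X_j$ has a bounded density. Hence
\[
 \operatorname{Var}_{X_j}I(\psi)\le C\int V^2|w|^{-d}\dd\lambda\le Cn^{-19}\int G_j\,\dd\lambda .
\]
As $\E\int G_j\dd\lambda\le C\sqrt n$, the Efron--Stein inequality gives $\operatorname{Var}I(\psi)\le Cn^{-17}$. By Chebyshev's inequality, w.h.p.\ all $n+2$ integrals are within $n^{-5}$ of their means.

\emph{The network.} Under $m_1$, let $(w,b)$ have law $q\lambda/I(1)$, and let $a\sim\mathcal N(B,1)$ independently. Then
\[
 f_{m_1}(X_i)=B\,I(\cos\vartheta_i)/I(1)=\zeta_i+\mathcal O(n^{-4}).
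\]
The density of $(w,b)$ with respect to $\dd w\,\dd b/2\pi$ is at most $1$, and $-\log\gamma_w\le C+\kappa^2\tau/2$ on its support. So
\[
 \KL(m_1\|\gamma)\le\frac{B^2}2+\frac{\kappa^2}2\,\frac{I(\tau)}{I(1)}+C\le\kappa|\zeta|+C\log n .
\]
W.h.p.\ $\delta_X\ge n^{-14}$, because $\PP(\delta_X\le x)\le Cn^2x$. Lemma~\ref{lem:basic}(iii) then gives $m_2$ with $\f_{m_2}=\zeta-\f_{m_1}$ and $\KL(m_2\|\gamma)\le C\log n$. Let $m_3$ be obtained from the measure in Assumption~\ref{ass:target} by multiplying $a$ by $6$. Its output is $6f^*$, and $\KL(m_3\|\gamma)\le C$ by Lemma~\ref{lem:basic}(i). Since $f_\gamma=0$ and KL is convex, the measure
\[
 \tilde m=\frac p3(m_1+m_2)+\frac13m_3+\frac{2(1-p)}3\gamma
\]
has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\pi(\dd w,\dd b)=e^{sL(w)}\gamma_w(w)\,\dd w\,\dd b/2\pi$, which has total mass at most $Cn$. Let $r(w,b)=\frac1n\sum_i\cos2(w\cdot X_i+b)$.

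\emph{Step 1: two properties of the inputs.} We claim that, w.h.p.,
\begin{equation}\label{eq:regular}
 \Big|\sum_ik_iX_i\Big|\ge n^{-7|k|_1}\ \text{ for all }k\in\mathbb Z^n\setminus\{0\},\qquad\int_{|w|\ge n}e^{3nr^2/8}\,\dd\pi\le n^6 .
\end{equation}
There are at most $(2n)^j$ vectors $k$ with $|k|_1=j$, and each violates the first bound with probability at most $Cn^{-7j}$. This proves the first claim, which includes $\delta_X\ge n^{-14}$.

For $|w|\ge n$, Lemma~\ref{lem:phase} gives $|\E r|\le C/n$. By Hoeffding's lemma, $\sqrt n(r-\E r)$ is sub-Gaussian with variance proxy $1$. As $3/8<1/2$, we obtain $\E e^{3nr^2/8}\le C$, and Markov's inequality proves the second claim. For the rest of the proof, fix inputs satisfying \eqref{eq:regular}.

\emph{Step 2: $\int e^{3F_v}\dd\pi\le Cn$ for all $|v|\le1$.} Let $S(w)=\sum_jv_je^{iw\cdot X_j}$, so that $|h_v|\le|S|$. For an integer $l\ge0$, put $J=\lfloor l/(14\log n)\rfloor$. Let $j\le J$, expand $|S|^{2j}$, and integrate against $\omega_{e^l}$. By \eqref{eq:regular}, every term with a nonzero frequency vanishes, which leaves
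\[
 \int|S|^{2j}\omega_{e^l}\,\dd w=\sum_{k\in\mathbb N^n:\,|k|_1=j}\binom jk^2\prod_iv_i^{2k_i}\le j!\,|v|^{2j}\le j! .
\]
For $x\ge0$ and $J\ge1$ we have $\sum_{j\le J}x^j/j!\ge(1+x/J)^J\ge2^{\min\{x,J\}}$. Hence, including the trivial case $J=0$,
\[
 \int2^{\min\{|S|^2/2,\,J\}}\omega_{e^l}\,\dd w\le2 .
\]
On the shell $l\le\log[w]<l+1$ we have $100F_v\le14\min\{|S|^2/2,J\}+15$. On the same shell, the density of $\pi$ is at most $Ce^{-s(l-n)_+}\omega_{e^l}$. Since $0.42<\log2$, summing over $l$ proves the claim.

\emph{Step 3: the sets $\cT_v$.} Let $u$ be uniform on the unit sphere. The vector $(\cos(w\cdot X_i+b))_i$ has squared norm $n(1+r)/2$, and $u_1$ has density at most $\sqrt n(1-u_1^2)^{(n-3)/2}$. Using $\log(1-x)\le-x-x^2/2$, we get
\[
 \E_ue^{h_u^2}\le C\sqrt n\max_{0\le x\le1}\exp\Big\{\frac n2\Big(rx-\frac{x^2}2\Big)\Big\}\le C\sqrt n\,e^{nr^2/4}.
\]
H\"older's inequality with exponents $3/2$ and $3$, together with \eqref{eq:regular} and Step 2, gives
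\[
 \E_u\int_{|w|\ge n}e^{h_u^2+F_v}\dd\pi\le Cn^5 .
\]
For $|w|<n$ we have $F_v\le1$. The tail bound $\PP(|h_u(w,b)|>x)\le2e^{-x^2/2}$ and a $1/n$-net show that, w.h.p., $h_u^2\le C\log n$ on this whole region. Similarly, $|\ip u{\f^*}|\le C\log n$ w.h.p., since $|\f^*|\le C\sqrt n$. By Markov's inequality, for a large enough constant $C_1$ the set
\[
 \cT_v=\Big\{u:\ \int e^{h_u^2+F_v}\dd\pi\le n^{C_1},\quad|\ip u{\f^*}|\le C_1\log n\Big\}
\]
has uniform probability at least $1-Cn^{-4}$.

\emph{Step 4: the inequality.} Let $u\in\cT_v$. We first check that
\begin{equation}\label{eq:sup}
 h_u^2\le dL+C\log n\quad\text{everywhere}.
\end{equation}
Where $L=n$, this follows from $h_u^2\le n$. At any other point, the surrounding ball of radius $1/n$ has $\pi$-measure at least $cn^{-d-1}e^{-dL}$. As $h_u^2$ is $Cn$-Lipschitz, \eqref{eq:sup} follows from $\int e^{h_u^2}\dd\pi\le n^{C_1}$.

Now take
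\[
 \Phi=\kappa ah_u+\tfrac14(a-\kappa h_u)^2+\tfrac sd(dL-h_u^2)+F_v .
\]
Integrating out $a$ and using $\kappa^2/2=1+s/d$, we find
\[
 \int e^\Phi\dd\gamma=\sqrt2\int e^{h_u^2+F_v}\dd\pi\le\sqrt2\,n^{C_1}.
\]
By \eqref{eq:sup}, $dL-h_u^2\ge|dL-h_u^2|-C\log n$. The Donsker--Varadhan inequality now gives \eqref{eq:cert}.
\end{proof}

\section{Proofs from Section~\ref{sec:KL}}\label{app:KL}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
The function $\Psi(\alpha)=\log\int e^{h_\alpha^2/2}\dd\gamma$ is finite, smooth and strictly convex. Donsker--Varadhan and Lemma~\ref{lem:basic}(iii), with $v=\alpha/2$, give
\[
 \Psi(\alpha)\ge|\alpha|^2/4-C\log(2/\delta_X).
\]
So $\ip\alpha\y-|\alpha|^2/(4t)-\Psi(\alpha)$ has a unique maximizer $\alpha$. The maximum is at least $0$, the value at the origin, and this gives the bound on $|\alpha|$.

Let $m=e^{ah_\alpha-\Psi(\alpha)}\gamma$. The first-order condition is $\y-\f_m=\alpha/(2t)$. For any $m'$ with $\mathcal V(m')<\infty$ we have $\KL(m'\|\gamma)=\KL(m'\|m)+\ip\alpha{\f_{m'}}-\Psi(\alpha)$. Therefore
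\[
 \mathcal V(m')=\ip\alpha\y-\frac{|\alpha|^2}{4t}-\Psi(\alpha)+\KL(m'\|m)+t|\f_{m'}-\f_m|^2 ,
\]
which proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Work on the event where the inputs are regular, $\hat u\in\cT_0$, and \eqref{eq:noise} and Proposition~\ref{prop:upper} hold. Put $\kappa_\beta=\min\{2t|\bx|,\kappa\}$. Since $t\ge\beta_0/\sqrt n$, we have $c\le\kappa_\beta\le\kappa$, and $\kappa_\beta=2t\rho$ when $t<\infty$. Let
\[
 V_0=t\rho^2+\kappa(|\bx|-\rho)=\kappa_\beta|\bx|-t\rho^2 .
\]
Take $\tilde m$ from Proposition~\ref{prop:upper} with $p=1-\rho/|\bx|$, so that $\f_{\tilde m}=2(\y-\rho\hat u)$. Evaluating $\mathcal V$ at $(\tilde m+\gamma)/2$ gives
\begin{equation}\label{eq:Vupper}
 \mathcal V(\mm)\le V_0+C\log n .
\end{equation}
In particular, $\KL(\mm\|\gamma)\le C\sqrt n$.

For $u\in\cT_v$, multiply \eqref{eq:cert} by $\kappa_\beta/\kappa\le1$ and substitute $\f_\mm=\f^*+\bx-\rr$. This yields
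\begin{align}
 \mathcal V(\mm)&\ge t|\rr|^2-\kappa_\beta\ip u\rr+\kappa_\beta\ip u\bx+c\int(\Delta_u+F_v)\,\dd\mm-C\log n\notag\\
 &=V_0+t|\rr-\rho u|^2-\kappa_\beta\big(|\bx|-\ip u\bx\big)+c\int(\Delta_u+F_v)\,\dd\mm-C\log n .\label{eq:Vlower}
\end{align}
Comparing with \eqref{eq:Vupper} proves \eqref{eq:tight}. When $t=\infty$, both $\rr$ and $\rho$ vanish and the same lines apply.

Finally, Lemma~\ref{lem:gibbs} and the inequality $\rho|\alpha|\le|\alpha|^2/(4t)+t\rho^2$ give $\ip\alpha{\y-\rho\hat u}\ge\mathcal V(\mm)+\Psi(\alpha)-t\rho^2$. By Donsker--Varadhan,
\[
 \KL(\tilde m\|\gamma)\ge2\ip\alpha{\y-\rho\hat u}-\Psi(\alpha)\ge\Psi(\alpha)+2\big(\mathcal V(\mm)-t\rho^2\big).
\]
The left side is at most $2\kappa(|\bx|-\rho)+C\log n$. By \eqref{eq:Vlower} with $u=\hat u$, we have $\mathcal V(\mm)-t\rho^2\ge\kappa(|\bx|-\rho)-C\log n$. Hence $\Psi(\alpha)\le C\log n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
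Fix regular inputs.

\emph{Step 1: a net for each cube.} Let $w_Q$ be a corner of $Q$. Consider the functions $f(x)=\operatorname{Re}\int_Qe^{iw\cdot x}\phi(\dd w)$, where $\phi$ is a complex measure of total variation at most $n$. Expand $e^{i(w-w_Q)\cdot x}$ to degree $\lceil\log n\rceil$. On the unit cube, the remainder is smaller than any power of $1/n$. Up to this remainder, $f(x)=\operatorname{Re}(e^{iw_Q\cdot x}P(x))$ for a polynomial $P$ with at most $C(\log n)^d$ coefficients, each of modulus at most $n$. Round the coefficients to precision $n^{-5}$. This gives a set $\mathcal N_Q\subset\R^n$, not depending on $\bx$, with $|\mathcal N_Q|\le e^{C\Lambda}$, which contains a point within $n^{-3}$ of every such $\f$.

\emph{Step 2: a cube stays in use.} Suppose that \eqref{eq:noise} holds and that $\Psi(\alpha)\le C\log n$. Let $A\subset\Theta_Q$ be as in the statement, and put $p=\mm(A)\ge n^{-2}$. Let $\epsilon\in[0,1/2]$, and let $v\in\mathcal N_Q$ satisfy $|v-\epsilon\f_A|\le n^{-3}$ and $|\bx-v|\le|\bx|$. We claim that
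\begin{equation}\label{eq:stay}
 m^{\y-v}(\Theta_Q)\ge n^{-C_2}
\end{equation}
for a constant $C_2$.

Return part of the mass of $A$ to the prior, by setting
\[
 m'=\mm-\epsilon\,\mm|_A+\epsilon p\,\gamma .
\]
Then $\f_{m'}=\f_\mm-\epsilon\f_A$ and $m'(A)\ge p/2$. The measure $m'$ is a mixture of $\gamma$, with weight $\epsilon p$, and a probability measure bounded by $\mm/(1-\epsilon p)$. Since $\KL(\gamma\|\mm)=\Psi(\alpha)$, convexity gives
\[
 \KL(m'\|\mm)\le\epsilon p\,(1+\Psi(\alpha))\le Cp\log n .
\]
Write $m''=m^{\y-v}$, and let $\alpha''$ be its vector from Lemma~\ref{lem:gibbs}. That lemma gives $|\alpha|+|\alpha''|\le C\sqrt n$ and
\[
 \f_{m'}-\f_{m''}=\frac{\alpha''-\alpha}{2t}+v-\epsilon\f_A .
\]
The function $\log(\dd m''/\dd\mm)$ equals $ah_{\alpha''-\alpha}$ plus a constant. Therefore
\begin{align*}
 \KL(m'\|m'')&=\KL(m'\|\mm)-\KL(m''\|\mm)-\ip{\alpha''-\alpha}{\f_{m'}-\f_{m''}}\\
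 &\le\KL(m'\|\mm)+|\alpha''-\alpha|\,n^{-3}\le Cp\log n .
\end{align*}
On the other hand, data processing gives
\[
 \KL(m'\|m'')\ge m'(A)\log\frac{m'(A)}{m''(A)}-m'(A).
\]
As $m'(A)\ge p/2\ge n^{-2}/2$, the two bounds imply \eqref{eq:stay}.

\emph{Step 3: shifting the noise.} For $T>0$ and $v\in\mathcal N_Q$, consider the event
\[
 E_{Q,v}=\big\{|\bx-v|^2\le|\bx|^2-2\sigma^2T,\quad m^{\f^*+\bx-v}(\Theta_Q)\ge n^{-C_2}\big\}.
\]
On this event, the Gaussian density at $\bx$ is at most $e^{-T}$ times the density at $\bx-v$. Changing variables, conditionally on the inputs,
\[
 \PP(E_{Q,v})\le e^{-T}\,\PP\big(m^{\f^*+\bx}(\Theta_Q)\ge n^{-C_2}\big).
\]
A probability measure gives mass at least $n^{-C_2}$ to at most $n^{C_2}$ cubes. Hence
\[
 \sum_Q\sum_{v\in\mathcal N_Q}\PP(E_{Q,v})\le e^{-T}e^{C\Lambda}n^{C_2}\le n^{-4}
\]
when $T$ is a large enough multiple of $\Lambda$.

Thus, w.h.p., none of these events occurs and the two assumptions on the data in Step 2 hold. For all admissible $A$ and all $\epsilon\in[0,1/2]$ we must then have
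\[
 2\epsilon\ip\bx{\f_A}-\epsilon^2|\f_A|^2\le2\sigma^2T+1 .
\]
Indeed, otherwise the point $v\in\mathcal N_Q$ nearest to $\epsilon\f_A$ would satisfy the first condition of $E_{Q,v}$, and by Step 2 also the second. If $S=\ip\bx{\f_A}>0$, take $\epsilon=\min\{1/2,S/|\f_A|^2\}$. The left side is then at least $\epsilon S$, so $\min\{S/2,S^2/|\f_A|^2\}\le C\Lambda$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of \eqref{eq:noise} and Propositions~\ref{prop:tight} and~\ref{prop:cell}. Write $h=h_{\hat u}$ and $\Delta=\Delta_{\hat u}$. Taking $u=\hat u$ in \eqref{eq:tight} gives
\begin{equation}\label{eq:first}
 \int\Delta\,\dd\mm\le C\log n,\qquad|\rr-\rho\hat u|^2\le C\sqrt n\log n .
\end{equation}
The definition of $\Delta$ gives the pointwise bounds
\begin{equation}\label{eq:pointwise}
 a^2+L\le C(h^2+\Delta),\qquad a^2\le C(L+\Delta).
\end{equation}
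For a large constant $C_3$, define the set of neurons that fit the noise by
\[
 \cM=\{\theta:\ h^2\ge C_3\Lambda,\ |a-\kappa h|\le|h|\}.
\]

\emph{Step 1: every part of $\cM$ has small population norm.} We prove that
\begin{equation}\label{eq:invisible}
 \|f_{\cM'}\|^2\le C\Lambda/\sqrt n\qquad\text{for all Borel }\cM'\subset\cM .
\end{equation}
Since $\kappa>1$, on $\cM$ the numbers $a$ and $h$ have the same sign, and $|a|\le(\kappa+1)|h|\le C\sqrt n$. Fix $Q$, and let $A=\cM\cap\Theta_Q$ and $c_Q=\int_A|a|\,\dd\mm$.

If $\mm(A)<n^{-2}$, then $c_Q^2\le Cn\,\mm(A)^2\le C\mm(A)/n$. Otherwise Proposition~\ref{prop:cell} applies. Using $|\f_A|\le\sqrt n\,c_Q$, we have
\[
 \ip\bx{\f_A}=|\bx|\int_Aah\,\dd\mm\ge|\bx|(C_3\Lambda)^{1/2}c_Q\ge\tfrac\sigma2(C_3\Lambda)^{1/2}|\f_A| ,
\]
and the left side is positive. For large $C_3$ this excludes the second term of the maximum in Proposition~\ref{prop:cell}. So $\int_Aah\,\dd\mm\le C\Lambda/\sqrt n$, and by Cauchy--Schwarz
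\[
 c_Q^2\le\mm(A)\int_Aa^2\dd\mm\le C\,\mm(A)\,\Lambda/\sqrt n .
\]
Because $\mm$ has total mass one, the two cases give $\sum_Qc_Q^2\le C\Lambda/\sqrt n$.

Write $f_{\cM'}(x)=\operatorname{Re}\int e^{iw\cdot x}\phi(\dd w)$, where $|\phi|(Q)\le c_Q$ for each $Q$. The density of $X$ is at most $C\omega$, and $\hat\omega$ is supported in the unit ball. Thus
\[
 \|f_{\cM'}\|^2\le C\iint\hat\omega(w-w')\,\phi(\dd w)\,\bar\phi(\dd w')\le C\sum_Qc_Q^2,
\]
which proves \eqref{eq:invisible}.

\emph{Step 2: the other neurons form a simple network.} Outside $\cM$ we have $h^2\le C_3\Lambda+\Delta$. By \eqref{eq:first} and \eqref{eq:pointwise}, $\int_{\cM^c}(a^2+L)\,\dd\mm\le C\Lambda$. Hence
\[
 g:=f^*-f_{\cM^c}\in\cF_K,\qquad K=C_4\Lambda,
\]
for a constant $C_4$. It remains to bound $\|g\|$.

\emph{Step 3: $\mm$ has little correlation with any simple direction.} Let $\mathcal N$ be the set in Lemma~\ref{lem:class}(ii) for this $K$. Condition on regular inputs. For each $v\in\mathcal N$, the cone $\{xu:x>0,\ u\in\cT_v\}$ has probability at least $1/2$ under the law of $\bx$. Recall that $\log|\mathcal N|\le CK\sqrt n$. By isoperimetry, Gaussian tails and a union bound, w.h.p.\ the following holds for all $v\in\mathcal N$:
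\begin{equation}\label{eq:blowup}
 |\ip v\bx|\le CK^{1/2}n^{1/4},\qquad|\bx-xu|^2\le CK\sqrt n\ \text{ for some }x>0,\ u\in\cT_v .
\end{equation}
Since $CK\sqrt n<|\bx|^2$, the second bound implies $\ip u\bx>0$ and $|\bx|^2-\ip u\bx^2\le CK\sqrt n$. Thus $|\bx|-\ip u\bx\le CK$. Applying \eqref{eq:tight} with this $u$ gives
\begin{equation}\label{eq:Fv}
 \int F_v\,\dd\mm\le CK\qquad\text{for all }v\in\mathcal N .
\end{equation}

\emph{Step 4: the simple network is accurate.} Choose $v\in\mathcal N$ with $|\g|\le\ip v\g+2K^{1/2}n^{1/4}$. On the sample,
\[
 \g=\f_\cM+(\rr-\rho\hat u)-(1-\rho/|\bx|)\,\bx .
\]
By \eqref{eq:first} and \eqref{eq:blowup}, it follows that
\begin{equation}\label{eq:g}
 |\g|\le\ip v{\f_\cM}+CK^{1/2}n^{1/4}.
\end{equation}
Split $\cM$ into $\cM_1=\cM\cap\{h_v^2\le L/\log n\}$ and $\cM_2=\cM\setminus\cM_1$.

On $\cM_1$ we have $h_v^2=100F_v$. Lemma~\ref{lem:basic}(i) and Proposition~\ref{prop:tight} give $\int a^2\dd\mm\le C\sqrt n$. By Cauchy--Schwarz and \eqref{eq:Fv},
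\[
 \ip v{\f_{\cM_1}}=\int_{\cM_1}ah_v\,\dd\mm\le CK^{1/2}n^{1/4}.
\]
On $\cM_2$ we have $L=100F_v\log n$. By \eqref{eq:Fv}, \eqref{eq:first} and \eqref{eq:pointwise}, $f_{\cM_2}\in\cF_{K'}$ with $K'=C_5K\log n$, for a constant $C_5\ge1$. Lemma~\ref{lem:class}(i) for $\cF_{K'}$, together with \eqref{eq:invisible}, gives w.h.p.
\[
 |\f_{\cM_2}|^2/n\le C(K')^{3/2}/\sqrt n .
\]
Substituting both estimates in \eqref{eq:g} yields $|\g|^2/n\le C(K')^{3/2}/\sqrt n$. A second use of Lemma~\ref{lem:class}(i) gives the same bound for $\|g\|^2$.

Finally, $f_\mm-f^*=f_\cM-g$ and $K'\le C(\log n)^{d+2}$. With \eqref{eq:invisible}, this proves the high-probability bound.

\emph{Step 5: expectation.} By Lemma~\ref{lem:basic}(i) and (iii), we always have
\begin{equation}\label{eq:crude}
 \sup_xf_\mm(x)^2\le\int a^2\dd\mm\le C\big(1+\mathcal V(\mm)\big)\le C\big(|\y|^2+\log(2/\delta_X)\big).
\end{equation}
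Since $\PP(\delta_X\le x)\le Cn^2x$, the right side has $L^8$ norm at most $Cn$. By H\"older's inequality, an event of probability $Cn^{-4}$ contributes at most $C/n$ to its first and second moments. The bound in expectation follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We have $\rho/\sqrt n=\min\{|\bx|/\sqrt n,\ \sigma\beta_c/\beta\}$. By \eqref{eq:noise} and \eqref{eq:first}, w.h.p.
\[
 \mathrm R(\mm,\nu_n)=|\rr|^2/n=\sigma^2\min\{1,\beta_c^2/\beta^2\}+\mathcal O\big(n^{-1/4}\sqrt{\log n}\big).
\]
Together with Theorem~\ref{thm:main}, this gives $|\mathrm{gap}_\beta-\Gamma_\beta|\le Cn^{-1/4}\sqrt{\log n}$ w.h.p. Both risks are at most a constant multiple of the right side of \eqref{eq:crude}. The exceptional event therefore contributes at most $C/n$ to the second moment.
\end{proof}

\section{Proofs from Section~\ref{sec:app}}\label{app:app}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
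The inputs are almost surely distinct, so the interpolant exists by Lemma~\ref{lem:gibbs}. The upper bound is Theorem~\ref{thm:main} with $\beta=\infty$, whose constants depend on $f^*$ only through $D$.

For the lower bound, let $k=\lceil\sqrt{n/\log n}\rceil$ and let $\delta>0$ be a small constant. Define
\[
 f_\epsilon(x)=\frac\delta{\sqrt n}\sum_{j=1}^k\epsilon_j\cos(2\pi jx_1),\qquad\epsilon\in\{-1,1\}^k .
\]
We first check that $f_\epsilon\in\mathcal K_D$. Take a Schwartz function $\chi$ with $\int\chi(w)e^{iw\cdot x}\dd w=1$ on the cube, and let $\chi_j$ be its translate by $2\pi j$ in the first coordinate. With $p=\delta/\log n$, apply Lemma~\ref{lem:basic}(ii) to
\[
 \phi=\frac{\delta}{p\sqrt n}\sum_j\epsilon_j\chi_j,\qquad\mu\propto\sum_j|\chi_j| .
\]
The resulting measure $m$ has output $f_\epsilon/p$ on the cube, and
\[
 \KL(m\|\gamma)\le C\frac{\delta^2k^2}{p^2n}+C\log n\le C\log n,
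\]
with $C$ independent of $\delta$. The mixture $pm+(1-p)\gamma$ has output $f_\epsilon$ and KL divergence at most $C\delta$. This is at most $D$ when $\delta$ is small.

Since the input density is bounded below, $\|f_\epsilon-f_{\epsilon'}\|^2$ is at least $c\delta^2/n$ times the Hamming distance between $\epsilon$ and $\epsilon'$. When that distance is one, the two laws of the sample have KL divergence at most $2\delta^2/\sigma^2$, which is at most $1/2$ for small $\delta$. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, every estimator of $\epsilon$ then has expected Hamming error at least $ck$ for some $\epsilon$. Applying this to the index of the $f_\epsilon$ nearest to $\tilde f_n$ gives
\[
 \max_\epsilon\E\|\tilde f_n-f_\epsilon\|^2\ge\frac{c\,\delta^2k}n\ge\frac c{\sqrt{n\log n}} .\qedhere
\]
\end{proof}

\end{document}
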